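# METRIC PROJECTION ALGORITHMS FOR NONEXPANSIVE MAPPINGS OUTSIDE HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two projected algorithms of Li, Yao, Liou and Kang in a uniformly convex and uniformly smooth Banach space $X$, keeping the metric projection. The explicit algorithm always converges if $\dim X=2$. Suppose that $\dim X\ge3$, that $X$ is 2-uniformly convex, 2-uniformly smooth or has a $C^2$ norm, and that the step sizes satisfy $\alpha_{n+1}=O(\alpha_n)$. Then it converges for all nonexpansive mappings with a fixed point if and only if $X$ is a Hilbert space. In the non-Hilbert case both algorithms can oscillate along a segment. In $\ell_p^6$, $p\ne2$, one affine retraction of a polyhedron produces divergent sequences for every admissible choice of parameters.

*Mathematics Subject Classification.* 47H09, 47J26, 46C15.

*Key words and phrases.* Nonexpansive mapping, metric projection, minimum-norm fixed point, Birkhoff orthogonality.

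## 1. Introduction

Throughout, $X$ is a real uniformly convex and uniformly smooth Banach space with $\dim X\ge2$, and $C\subset X$ is nonempty, closed and convex. The mapping $T:C\to C$ is nonexpansive and has a fixed point. We write $P_C$ for the metric projection onto $C$, and $x^\dagger$ for the element of least norm in $F=Fix(T)$.

The algorithms of Browder [4] and Halpern [8] obtain strong convergence by pulling $Tx$ towards an anchor in $C$. They have been extended to uniformly smooth spaces (see, e.g., [6], [14], [16]). To reach $x^\dagger$ in a Hilbert space one anchors at the origin, which may lie outside $C$. Li, Yao, Liou and Kang [11] return to $C$ by projecting (see also [9], [19]). Their algorithms are

$$x_t=P_C[t\beta x_t+(1-t)Tx_t],\qquad t\in(0,1),\tag{1.1}$$

where $\beta\in[0,1)$ is fixed, and

$$x_{n+1}=(1-\lambda)x_n+\lambda P_C[\alpha_n\beta_nx_n+(1-\alpha_n)Tx_n],\qquad x_0\in C.\tag{1.2}$$

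We call the parameters of (1.2) *admissible* if $\lambda\in(0,1)$, $\alpha_n,\beta_n\in[0,1]$ and

$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \limsup_n\beta_n<1.$$

In a Hilbert space, both algorithms then converge strongly [11].

Both formulas make sense in $X$, so it is natural to ask whether they still converge there. The Banach space results known to us do not address this. They keep the anchor in $C$, replace $P_C$ by another retraction (e.g., [1]), or project onto sets that change at each step (e.g., [12]).

Two difficulties are classical. In dimension at least three, all metric projections are nonexpansive only in Hilbert spaces [13]. Also, the limit of Browder's algorithm need not be the fixed point nearest to the anchor; see [2] for a similar effect with alternating projections. These facts concern the method of proof and the value of the limit. They do not decide whether a limit exists.

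The purpose of this paper is to study that question. For admissible parameters we prove the following.

- Both algorithms stay asymptotically within an explicit distance of $x^\dagger$, and the constant in this estimate is optimal (Theorems 3.1 and 3.2).
- In dimension two, (1.2) always converges (Theorem 3.3).
- Let $X$ be non-Hilbert, of dimension at least three, and satisfy the regularity condition (R) below, which holds in every $L^p$, $1<p<\infty$. If $\alpha_{n+1}=O(\alpha_n)$, there are $C$ and $T$ for which (1.1) diverges and (1.2) diverges from every starting point (Theorem 3.4).
- In $\ell_p^6$, $p\ne2$, a single pair $(C,T)$ makes (1.2) diverge from suitable starting points, whatever the parameters (Theorem 3.5).

The examples are finite-dimensional, so weak convergence fails as well.

## 2. Preliminaries

Let $J$ be the normalized duality mapping. It is the derivative of $\frac12\|\cdot\|^2$ and is uniformly continuous on bounded sets. A point $y\in C$ equals $P_Cx$ if and only if

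$$\langle c-y,J(y-x)\rangle\ge0,\qquad\forall c\in C.\tag{2.1}$$

We put $d=\operatorname{dist}(0,C)$ and $t_+=\max\{t,0\}$.

A vector $u$ is Birkhoff orthogonal to $v$ exactly when $\langle v,Ju\rangle=0$. The constant

$$\sigma(X)=\sup\{|\langle u,Jv\rangle|:\ \|u\|=\|v\|=1,\ \langle v,Ju\rangle=0\}$$

measures the asymmetry of this relation in the sense of Chmieliński and Wójcik [7]. If $\dim X\ge3$, then $\sigma(X)=0$ if and only if $X$ is a Hilbert space [10].

We shall use the following condition.

**(R)** For every three-dimensional subspace $Y$, the duality mapping $J_Y:Y\to Y^*$ or its inverse is locally Lipschitz away from the origin.

It holds if the norm is $C^2$ away from the origin. It holds if $X$ is 2-uniformly smooth, since $J$ is then Lipschitz. It also holds if $X$ is 2-uniformly convex, since $J$ is then strongly monotone (see [17]). In particular it holds in $L^p$, $1<p<\infty$.

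The first three lemmas are known.

**Lemma 2.1** ([5]). *If $\{y_n\}\subset C$ converges weakly to $y$ and $y_n-Ty_n\to0$, then $y\in F$.*

**Lemma 2.2** ([15]). *Let $\{x_n\}$, $\{y_n\}$ be bounded, $\lambda\in(0,1)$ and $x_{n+1}=(1-\lambda)x_n+\lambda y_n$. If $\limsup_n(\|y_{n+1}-y_n\|-\|x_{n+1}-x_n\|)\le0$, then $y_n-x_n\to0$.*

**Lemma 2.3** (cf. [18]). *Let real sequences satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in[0,1]$ and $\sum t_n=\infty$. Then $\limsup a_n\le\limsup b_n$.*

The next lemma turns the projection into an anchor that depends on the current point.

**Lemma 2.4.** *Let $z\in C$, $\gamma\in[0,1]$ and $y=P_C[(1-\gamma)z]$. Then $y=(1-\gamma)z+\gamma w$, where $w$ is the element of least norm in $\{w':(1-\gamma)z+\gamma w'\in C\}$. Moreover, $\|w\|\le d$ and $\langle c-y,Jw\rangle\ge0$ for all $c\in C$.*

*Proof.* The first assertion is the definition of $P_C$. The set in question contains $C$, so $\|w\|\le d$. The last assertion is (2.1) if $\gamma>0$, and $w=0$ if $\gamma=0$. □

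**Lemma 2.5.** *Put $\rho=\sigma(X)(d+\|x^\dagger\|)$. Let $\{y_n\}\subset C$ be bounded with $y_n-Ty_n\to0$. Suppose that $\|w_n\|\le d$ and $\langle x^\dagger-y_n,Jw_n\rangle\ge0$. Then*

$$\langle w_n-x^\dagger,J(y_n-x^\dagger)\rangle\le\rho\|y_n-x^\dagger\|+o(1).$$

*Proof.* We first show that

$$\langle v,Ju\rangle\le0\quad\Longrightarrow\quad\langle u,Jv\rangle\le\sigma(X)\|u\|\|v\|.\tag{2.2}$$

We may assume $\|u\|=1$ and $v\ne0$. Put $a=-\langle v,Ju\rangle\ge0$ and $v'=v+au$, so that $\langle v',Ju\rangle=0$. If $v'=0$, then $\langle u,Jv\rangle=-a<0$. Otherwise, comparing the derivatives of the convex function $r\mapsto\|v+ru\|$ at $0$ and $a$ gives

$$\langle u,Jv\rangle/\|v\|\le\langle u,Jv'\rangle/\|v'\|\le\sigma(X).$$

By (2.2), $\langle w_n,J(y_n-x^\dagger)\rangle\le\sigma(X)d\|y_n-x^\dagger\|$. Lemma 2.1 and (2.1), applied to $F$, give $\liminf_n\langle y_n-x^\dagger,Jx^\dagger\rangle\ge0$. Hence there are $\varepsilon_n\to0$ such that $v_n=y_n-x^\dagger+\varepsilon_nx^\dagger$ satisfies $\langle v_n,Jx^\dagger\rangle\ge0$. By (2.2) again, $\langle-x^\dagger,Jv_n\rangle\le\sigma(X)\|x^\dagger\|\|v_n\|$. The uniform continuity of $J$ finishes the proof. □

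**Lemma 2.6.** *Let $X$ satisfy (R), $\dim X\ge3$ and $0\le\kappa_0<\sigma(X)$. There are unit vectors $u,v,g$ and a number $\delta>0$ such that*

$$\langle v,Ju\rangle=\langle g,Ju\rangle=\langle g,Jv\rangle=0,\qquad\kappa:=\langle u,Jv\rangle>\kappa_0,$$

*and, with $e=u-\kappa v$, for all real $s,h,\xi,\eta$,*

$$|\eta|\le\delta|\xi|\quad\Longrightarrow\quad\|sv+\eta e\|\le\|sv+he+\xi g\|.\tag{2.3}$$

*Proof.* Choose unit vectors $u_0,v_0$ with $\langle v_0,Ju_0\rangle=0$ and $\langle u_0,Jv_0\rangle>\kappa_0$, and a three-dimensional subspace $Y$ containing them. The mapping $J_Y$ is a homeomorphism. Let $G$ be whichever of $J_Y$, $J_Y^{-1}$ is locally Lipschitz away from the origin.

Since $G$ maps nonempty open sets onto sets of positive measure, Rademacher's theorem and the area formula show that it has an invertible derivative on a dense set. The same then holds for $G^{-1}$. By homogeneity, there are unit vectors $v\in Y$ arbitrarily near $v_0$ at which $J_Y$ has an invertible derivative.

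Let $u$ be the normalized element of least norm in $u_0+\mathbb Rv$. Then $\langle v,Ju\rangle=0$, and $u\to u_0$ as $v\to v_0$ by strict convexity. Fix $v$ so that $\kappa>\kappa_0$, and take a unit vector $g\in Y$ annihilated by $Ju$ and $Jv$. Then $e,g$ is a basis of $W=Y\cap\ker Jv$.

The Hessian of $\frac12\|\cdot\|^2$ on $Y$ at $v$ is positive semidefinite and invertible, hence positive definite. Put $\mu(r)=\min\{r,r^2\}$. Use Taylor's formula for small $w$, and convexity and the triangle inequality for the remaining $w$. This gives $0<c\le c'$ with

$$c\mu(\|w\|)\le\|v+w\|-1\le c'\mu(\|w\|),\qquad\forall w\in W.$$

Since $\mu(\theta r)\le\theta\mu(r)$ for $\theta\in[0,1]$, we get $\|v+w'\|\le\|v+w\|$ whenever $w,w'\in W$ and $\|w'\|\le(c/c')\|w\|$. By homogeneity, $\|sv+w'\|\le\|sv+w\|$ for every $s$. Finally, $|\xi|$ is bounded by a constant multiple of $\|he+\xi g\|$, so (2.3) holds for small $\delta$. □

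## 3. Main results

We begin with the estimates that hold in every $X$. Recall that $\rho=\sigma(X)(d+\|x^\dagger\|)$.

**Theorem 3.1.** *If $x_t$ solves (1.1) for each small $t>0$, then $\limsup_{t\to0}\|x_t-x^\dagger\|\le\rho$.*

*Proof.* Put $\gamma=t(1-\beta)$. Then $t\beta x_t+(1-t)Tx_t=(1-\gamma)z_t$ with $z_t\in[x_t,Tx_t]$. Lemma 2.4 gives $x_t=(1-\gamma)z_t+\gamma w_t$. Since $\|z_t-x^\dagger\|\le\|x_t-x^\dagger\|$, we obtain

$$\|x_t-x^\dagger\|^2\le\langle w_t-x^\dagger,J(x_t-x^\dagger)\rangle.$$

Thus $\{x_t\}$ is bounded, and $x_t-Tx_t=t\beta x_t-tTx_t+\gamma w_t\to0$. Apply Lemma 2.5 along any sequence $t_n\to0$. □

For (1.2) we use the following notation from now on. Put $\gamma_n=\alpha_n(1-\beta_n)$. For admissible parameters, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\alpha_n=O(\gamma_n)$. Choose $z_n\in[x_n,Tx_n]$ with $\alpha_n\beta_nx_n+(1-\alpha_n)Tx_n=(1-\gamma_n)z_n$. By Lemma 2.4,

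$$y_n:=P_C[(1-\gamma_n)z_n]=(1-\gamma_n)z_n+\gamma_nw_n,\qquad\|w_n\|\le d.\tag{3.1}$$

**Theorem 3.2.** *For admissible parameters, the sequence (1.2) is bounded, $x_n-Tx_n\to0$, and $\limsup_n\|x_n-x^\dagger\|\le\rho$.*

*Proof.* From (3.1),

$$\|x_{n+1}-x^\dagger\|\le(1-\lambda\gamma_n)\|x_n-x^\dagger\|+\lambda\gamma_n(d+\|x^\dagger\|),$$

so $\{x_n\}$ is bounded. Hence $y_n-Tx_n\to0$ and $\|y_{n+1}-y_n\|\le\|x_{n+1}-x_n\|+o(1)$. Lemma 2.2 gives $y_n-x_n\to0$. Consequently $x_n-Tx_n\to0$ and $y_n-Ty_n\to0$.

By Lemmas 2.4 and 2.5, there are $\varepsilon_n\to0$ with

$$\|y_n-x^\dagger\|^2\le\big[(1-\gamma_n)\|x_n-x^\dagger\|+\gamma_n\rho\big]\|y_n-x^\dagger\|+\gamma_n\varepsilon_n.$$

Using $2ab\le a^2+b^2$ and the convexity of $\|\cdot\|^2$, we get

$$\|x_{n+1}-x^\dagger\|^2\le(1-\lambda\gamma_n)\|x_n-x^\dagger\|^2+\lambda\gamma_n(\rho^2+2\varepsilon_n).$$

Lemma 2.3 completes the proof. □

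In a Hilbert space $\rho=0$, and we recover the two convergence theorems of [11].

The factor $\sigma(X)$ cannot be lowered. Take unit vectors $u,v$ with $\langle v,Ju\rangle=0$, and let $C=X$ and $Tx=u+\langle x-u,Jv\rangle v$. Then $d=0$, $x^\dagger=u$ and $\langle Tx,Jv\rangle=\langle x,Jv\rangle$. Hence $\langle x_t,Jv\rangle=0$ and $\langle x_n,Jv\rangle\to0$. Both algorithms therefore converge to $u-\langle u,Jv\rangle v$, at distance $|\langle u,Jv\rangle|$ from $x^\dagger$.

We now turn to the existence of a limit. In the plane, no symmetry of orthogonality is needed.

**Theorem 3.3.** *If $\dim X=2$ and the parameters are admissible, then the sequence (1.2) converges to a fixed point of $T$.*

*Proof.* If $0\in F$, then $\rho=0$ and Theorem 3.2 applies. Assume $0\notin F$. Put $m_n=(1-\lambda)x_n+\lambda z_n$, so that

$$x_{n+1}=m_n+\lambda\gamma_n(w_n-z_n),\qquad\|m_n-q\|\le\|x_n-q\|\quad(q\in F).\tag{3.2}$$

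Taking $q=P_Fx_n$ and iterating, we find a constant $K$ such that

$$\|x_l-x_n\|\le2\operatorname{dist}(x_n,F)+K\sum_{n\le i<l}\gamma_i,\qquad l\ge n.\tag{3.3}$$

By Theorem 3.2, both $z_n-x_n$ and $x_{n+1}-x_n$ tend to $0$. The cluster set $\Omega$ of $\{x_n\}$ is therefore a compact connected subset of $F$. Suppose that it has more than one point.

*Step 1. There are no $q\in\Omega$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)q\in\operatorname{int}F$.*

Suppose there are. Changing $\varepsilon$, we may assume that $q$ is the point of $\Omega$ farthest from $0$ on its ray. Choose $c>0$ and a closed ball $B$ centered at $q$, with $\Omega\not\subset B$, such that $y-\varepsilon z+B(0,c)\subset F$ for all $y,z$ in the concentric ball of twice the radius.

Let $n$ be large and $x_n\in B$. Then $(1-\varepsilon)z_n\in C$, so $w_n=0$. By convexity, $F$ contains the ball of radius $c\lambda\gamma_n$ about $P_Fm_n-\lambda\gamma_nz_n$. Hence (3.2) gives

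$$\operatorname{dist}(x_{n+1},F)\le(\operatorname{dist}(x_n,F)-c\lambda\gamma_n)_+.\tag{3.4}$$

If also $x_n\in F$, then $x_{n+1}=(1-\lambda\gamma_n)x_n\in F$.

Choose index intervals $[n_k,l_k]$, $n_k\to\infty$, on which $x_n\in B$, with $x_{n_k}\to q'\in\Omega\cap\partial B$ and $x_{l_k}\to q$. Let $j_k$ be the first index in the interval with $x_{j_k}\in F$, or $l_k$ if there is none. By (3.4), $\sum_{n_k\le n<j_k}\gamma_n\to0$, so (3.3) gives $x_{j_k}\to q'$. But $x_{l_k}\in[0,x_{j_k}]$. Thus $q=\theta q'$ with $0<\theta<1$, contrary to the choice of $q$.

*Step 2. The set $\Omega$ is an arc, crossed in both directions.*

If $\operatorname{int}F=\emptyset$, then $\Omega$ is a segment. Otherwise Step 1 gives $\Omega\subset\partial F$. If $F$ is also bounded, then $\Omega$ omits the point where a ray from $0$ through $\operatorname{int}F$ leaves $F$. So $\Omega$ is an arc in all cases.

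Let $\Gamma$ be a closed subarc with endpoints $a\ne b$, neither of them an endpoint of $\Omega$. Parametrize $\Omega$ by $[0,1]$, and let $\tau_n$ be the parameter of a point nearest to $x_n$. Then $\tau_{n+1}-\tau_n\to0$, $\liminf\tau_n=0$ and $\limsup\tau_n=1$. Hence there are intervals $N_k=[n_k,l_k)$, $n_k\to\infty$, with

$$x_{n_k}\to a,\qquad x_{l_k}\to b,\qquad\max_{n\in N_k}\operatorname{dist}(x_n,\Gamma)\to0.$$

We call this a *passage* along $\Gamma$. There are also passages from $b$ to $a$. By (3.3), $\liminf_k\sum_{N_k}\gamma_n>0$. It follows that no continuous function $V$ and constant $c>0$ can satisfy

$$V(x_{l_k})-V(x_{n_k})\le-c\sum_{n\in N_k}\gamma_n+o(1)\tag{3.5}$$

for all passages along $\Gamma$, in both directions.

*Step 3. There is an open subarc $\Gamma_0$ of $\Omega$, not containing its endpoints, for which one of the following holds:*

(a) *$C$ and $F$ coincide near $\Gamma_0$;*

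(b) *for some $w\in X$, $\sum_{N_k}\gamma_n\|w_n-w\|\to0$ for every passage along a closed subarc of $\Gamma_0$.*

If $\Omega$ meets $\operatorname{int}C$, then (b) holds with $w=0$ on a subarc of $\Omega\cap\operatorname{int}C$. Now let $\Omega\subset\partial C$, and let $\Gamma_0$ be $\Omega$ without its endpoints. If $\operatorname{int}C=\emptyset$, then (a) is clear. If $\operatorname{int}F\ne\emptyset$, the rays from an interior point of $F$ through $\Gamma_0$ leave $F$ and $C$ at the same points, and (a) holds again.

In the remaining case $\Omega$ is a segment. Near $\Gamma_0$, the set $C$ coincides with a half-plane $\{h\ge0\}\supset C$, where $h(x)=\langle x,Ju\rangle-\tau$ and $\|u\|=1$. If $\tau\le0$, then $w_n=0$ along passages for large $k$.

Let $\tau>0$. The projection onto the half-plane moves points in the direction $u$, so along passages $w_n=b_nu$ with $0\le b_n\le\tau$. For $x\in C$ near $\Gamma_0$, the number $h(x)$ is the distance to the boundary line, and it is attained at a fixed point. Thus $h(m_n)\le h(x_n)$, and (3.2) gives

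$$h(x_{n+1})\le h(x_n)-\lambda\gamma_n(\tau-b_n).$$

Summing over $N_k$ and using $h(x_{n_k})\to0$ proves (b) with $w=\tau u$.

*Step 4. Both alternatives are impossible.*

In case (a), choose $q\in\Gamma_0$ with $\|q\|>d$. For $x_n$ near $q$ we have $z_n=x_n$, so

$$\|x_{n+1}\|\le\|x_n\|-\lambda\gamma_n(\|x_n\|-d).$$

Thus $V=\|\cdot\|$ satisfies (3.5) on a short arc around $q$.

In case (b), take distinct $q,q'\in\Gamma_0$. Since

$$\langle w-q,J(q-q')\rangle+\langle w-q',J(q'-q)\rangle=-\|q-q'\|^2,$$

we may assume that the first term is negative. For $V=\frac12\|\cdot-q'\|^2$, convexity and (3.2) give

$$V(x_{n+1})\le V(x_n)+\lambda\gamma_n\langle w_n-z_n,J(x_{n+1}-q')\rangle.$$

By (b), this yields (3.5) on a short arc around $q$. Both cases contradict Step 2. □

A third dimension allows $T$ to switch the projection on and off at successive scales.

**Theorem 3.4.** *Let $X$ satisfy (R), $\dim X\ge3$ and $0\le\kappa_0<\sigma(X)$. Fix admissible parameters with $\alpha_{n+1}=O(\alpha_n)$. Then there are a closed half-space $C$ of a three-dimensional subspace, with $\operatorname{dist}(0,C)=1$, a nonexpansive $T:C\to C$, and a segment $\Sigma\subset Fix(T)$ of length greater than $\kappa_0$, such that:*

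(i) *for every $\beta\in[0,1)$, equation (1.1) has a unique solution for each $t$, and the cluster set of $\{x_t\}$ as $t\to0$ is $\Sigma$;*

(ii) *for every $x_0\in C$, the cluster set of the sequence (1.2) is $\Sigma$.*

*Proof.* Choose $K\ge1$ such that, for large $n$,

$$0<\alpha_n\le K\gamma_n,\qquad\gamma_n\le K\gamma_{n-1}.$$

Take $u,v,g,e,\kappa,\delta$ from Lemma 2.6, and put $M=8K/(\delta\lambda)$. On $Y=\operatorname{span}\{v,e,g\}$ use the affine coordinates $(s,h,r)$ defined by

$$x=sv+he+(M-r)g.$$

Then $s=\langle x,Jv\rangle$ and $h=\langle x,Ju\rangle$. Let $C=\{x\in Y:h\ge1\}$, so that $d=1$. By (2.1),

$$P_Cx=x+(1-h)_+u\quad(x\in Y),\qquad u=\kappa v+e.\tag{3.6}$$

To define $T$, let

$$\bar r_0=0,\qquad\bar r_{n+1}=(1-\lambda+\lambda\alpha_n\beta_n)\bar r_n+\lambda M\gamma_n.\tag{3.7}$$

Then $\bar r_n\to0$, and $\bar r_n\ge\lambda M\gamma_n/K>0$ for large $n$. We can therefore choose successive finite intervals of large integers $N_1,N_2,\dots$ with $\sum_{N_k}\gamma_n\ge k$ such that the intervals

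$$I_k=\Big[\tfrac12\min_{n\in N_k}\bar r_n,\ 2\max_{n\in N_k}\bar r_n\Big]$$

satisfy $\max I_{k+1}\le\frac12\min I_k$. Put

$$\psi(r)=\delta\operatorname{dist}\Big(r,\ \{0\}\cup\bigcup_{k\text{ even}}I_k\Big),\qquad T(s,h,r)=(s,1+\psi(r),0).$$

Then $\psi=0$ on $I_k$ for even $k$, and $\psi(r)\ge\delta r/2$ on $I_k$ for odd $k$. The mapping $T$ takes $C$ into itself, and it is nonexpansive by (2.3). Its fixed points are the points $(s,1,0)$. Let $\Sigma=\{(s,1,0):0\le s\le\kappa\}$, a segment of length $\kappa$.

(i) Put $\gamma=t(1-\beta)$ and $D=(1-t)\psi(r)-\gamma$. By (3.6), equation (1.1) reads

$$r=t\beta r+M\gamma,\qquad h-1=(t\beta(h-1)+D)_+,$$

$$s=(1-\gamma)s+\kappa(-t\beta(h-1)-D)_+.$$

Its unique solution is

$$r_t=\frac{M\gamma}{1-t\beta},\qquad h_t=1+\frac{D_+}{1-t\beta},\qquad s_t=\kappa\Big(1-\frac{(1-t)\psi(r_t)}{\gamma}\Big)_+.$$

As $t\to0$, we have $h_t\to1$, and $r_t\to0$ continuously, passing through every $I_k$ with $k$ large. For even $k$ this gives $s_t=\kappa$. For odd $k$ and $t\le\frac12$ we have $(1-t)\psi(r_t)\ge\delta M\gamma/4\ge\gamma$, so $s_t=0$. Since $s_t\in[0,\kappa]$ is continuous in $t$, (i) follows.

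(ii) Write $x_n=(s_n,h_n,r_n)$. By (3.6), $r_n$ satisfies the recursion in (3.7). For large $n$,

$$s_{n+1}=(1-\lambda\gamma_n)s_n+\lambda\gamma_n\kappa\omega_n,\tag{3.8}$$

where

$$\omega_n=\Big(1-\frac{\alpha_n\beta_n(h_n-1)+(1-\alpha_n)\psi(r_n)}{\gamma_n}\Big)_+\in[0,1].$$

With $\pi_n=\prod_{i<n}(1-\lambda+\lambda\alpha_i\beta_i)\in(0,1]$, we have

$$r_n=\bar r_n+\pi_nr_0,\qquad\bar r_n/\pi_n\ge\lambda M\sum_{i<n}\gamma_i\to\infty.$$

Hence $r_n/\bar r_n\to1$. In particular $r_n\to0$, and $r_n\in I_k$ for $n\in N_k$ and large $k$. Since $x_n-Tx_n\to0$, also $h_n\to1$.

On the even blocks, $\psi(r_n)=0$, so $\omega_n\to1$. On the odd blocks with $k$ large,

$$(1-\alpha_n)\psi(r_n)\ge\delta\bar r_n/8\ge\gamma_n,$$

so $\omega_n=0$. By (3.8) and $\sum_{N_k}\gamma_n\ge k$, the values of $s_n$ at the ends of the even blocks tend to $\kappa$, and those at the ends of the odd blocks tend to $0$. Moreover, Lemma 2.3 shows that all cluster points of $\{s_n\}$ lie in $[0,\kappa]$, and $s_{n+1}-s_n\to0$. This proves (ii). □

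In Theorem 3.4 the mapping depends on the parameters, and these cannot be too irregular. In $\ell_p^6$ both restrictions can be removed. We couple three copies of the switch cyclically, as in a ring oscillator. The resulting motion resembles the spiralling paths known for oblique reflection in an orthant [3].

**Theorem 3.5.** *Let $1<p<\infty$, $p\ne2$. There are a polyhedron $C\subset\ell_p^6$ and an affine nonexpansive retraction $T:C\to C$ with the following property. For every admissible choice of parameters, (1.2) diverges for all $x_0$ in a nonempty relatively open subset of $C$.*

*Proof.* Let $E=\ell_p^2$. The vector $(1,2)$ is Birkhoff orthogonal to $(2^{p-1},-1)$, but not conversely, because $2^{(p-1)^2}\ne2$. Choose unit vectors $u,v\in E$ with $\langle v,Ju\rangle=0$ and $\kappa=\langle u,Jv\rangle>0$.

Use the linear coordinates $s=\langle\cdot,Jv\rangle$, $h=\langle\cdot,Ju\rangle$ on $E$, in which $v=(1,0)$ and $u=(\kappa,1)$. For fixed $s$, the norm is least at $h=0$. For fixed $h$, it is least at $s=\kappa h$.

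Write the points of $\ell_p^6=(E\oplus E\oplus E)_p$ as $(s_j,h_j)_j$, with indices modulo $3$. Put $a=\kappa/4$, $\varepsilon=a/14$ and $r_j=s_j-a$. For a number $L\in(0,1]$ to be chosen, let

$$C=\{r_j\ge0,\ h_j\ge1-Lr_{j-1}\ \text{for all }j\},\qquad T(s_j,h_j)_j=(s_j,1)_j.$$

Then $T$ is an affine retraction of $C$. It is nonexpansive because $\|(s,0)\|\le\|(s,h)\|$. Let $R$ be the norm of the point $(a,1)_j\in C$.

*Step 1. The choice of $L$.* For $A,B\in[0,\infty)^3$, let $w(L)=(S_j,H_j)_j$ be the element of least norm in the convex set $D(L)$ defined by

$$S_j\ge a-A_j,\qquad H_j\ge1-B_j-L(S_{j-1}-a).$$

This set contains $(a,1)_j$, so $|S_j|,|H_j|\le R$. For $L=0$ the three blocks decouple, and the minimizer is

$$H_j=(1-B_j)_+,\qquad S_j=\max\{a-A_j,\kappa H_j\}.$$

Indeed, at this point both partial derivatives of the squared norm of $E$ are nonnegative, and each vanishes unless its constraint is active.

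Adding $L(R+a)$ to every $H_j$ moves $w(0)$ into $D(L)$, and moves $w(L)$ to a point $w'\in D(0)$. Thus $\|w'\|\le\|w(0)\|+O(L)$, while $\|(w'+w(0))/2\|\ge\|w(0)\|$. By uniform convexity, $w(L)-w(0)\to0$ as $L\to0$, uniformly in $A,B$. Fix $L$ such that, for all $A,B$,

$$|S_j-\max\{a-A_j,\kappa(1-B_j)_+\}|\le\varepsilon/2.\tag{3.9}$$

*Step 2. The iteration.* Fix admissible parameters, and consider starting points with $|h_j-1|<1$ for all $j$. Write $x_n=(s_j,h_j)_j$ and $w_n=(S_j,H_j)_j$, and let a superscript $+$ refer to $x_{n+1}$. By (3.1), $|S_j|,|H_j|\le R$ and

$$s_j^+=(1-\lambda\gamma_n)s_j+\lambda\gamma_nS_j,\tag{3.10}$$

$$h_j^+-1=(1-\lambda+\lambda\alpha_n\beta_n)(h_j-1)+\lambda\gamma_n(H_j-1).$$

Hence $h_j\to1$, uniformly in the starting point. Steps with $\gamma_n=0$ do not change the $s_j$, and we disregard them below. For $\gamma_n>0$, Lemma 2.4 shows that $w_n=w(L)$, with

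$$A_j=\frac{1-\gamma_n}{\gamma_n}r_j,\qquad B_j=LA_{j-1}+\frac{\alpha_n\beta_n}{\gamma_n}(h_j-1).$$

These numbers are nonnegative because $z_n\in C$. By (3.9), there is $N$, independent of the starting point, such that for $n\ge N$,

$$|S_j-\max\{a-A_j,\kappa(1-LA_{j-1})_+\}|\le\varepsilon,\qquad L(1-\gamma_n)a\ge16\gamma_n.$$

Suppose that $n\ge N$ and $LA_{j-1}\ge1$. Since $\kappa=4a$ and $La\le1$, we obtain

$$S_{j-1}\ge-\varepsilon,\qquad S_j\le(a-A_j)_++\varepsilon,\qquad S_{j+1}\ge4(a-A_j)_+-\varepsilon.\tag{3.11}$$

In particular, $S_{j+1}-4S_j\ge-5\varepsilon$.

*Step 3. An invariant region.* Put

$$\Phi_j=2r_{j-1}+r_{j+1}-4r_j,\qquad\Phi=\max_j\Phi_j.$$

By (3.10),

$$\Phi_j^+=(1-\lambda\gamma_n)\Phi_j+\lambda\gamma_n(2S_{j-1}+S_{j+1}-4S_j+a).\tag{3.12}$$

Let $n\ge N$ and $\Phi=\Phi_j\ge a/2$. From

$$0\le\Phi_j-\Phi_{j-1}=6r_{j-1}-r_{j+1}-5r_j$$

we get $r_{j+1}\le6r_{j-1}$, and hence $\Phi\le8r_{j-1}$. Thus $r_{j-1}\ge a/16$ and $LA_{j-1}\ge1$. By (3.11), the last bracket in (3.12) is at least $a-7\varepsilon=a/2$. Therefore $\Phi^+\ge a/2$.

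At any step with $\Phi\ge0$, (3.12) gives $\Phi^+\ge(1-\lambda)\Phi-7R$. So there is $R'$ such that $\Phi(x_0)>R'$ implies $\Phi(x_N)\ge a/2$, and then $\Phi(x_n)\ge a/2$ for all $n\ge N$. The conditions $\Phi>R'$ and $|h_j-1|<1$ define a relatively open subset of $C$. It is nonempty: take $h_j=1$, $r_2=r_3=0$ and $r_1$ large.

*Step 4. Divergence.* Start in this subset, and suppose that $\{x_n\}$ converges. Let $r_j^*$ be the limits of the $r_j$. By Step 3, they are not all zero. We claim that

$$r_{j-1}^*>0\quad\Longrightarrow\quad r_j^*=0\ \text{ and }\ r_{j+1}^*>0.\tag{3.13}$$

Indeed, if $r_{j-1}^*>0$, then $A_{j-1}\to\infty$, so (3.11) holds for large $n$. If also $r_j^*>0$, then $S_j\le\varepsilon$ eventually. Then (3.10) and Lemma 2.3 give $a+r_j^*\le\varepsilon$, which is false. Hence $r_j^*=0$. Applying Lemma 2.3 to $4s_j-s_{j+1}$ gives $a+r_{j+1}^*\ge4a-5\varepsilon>a$. This proves (3.13).

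Choose $j$ with $r_{j-1}^*>0$. By (3.13), $r_{j+1}^*>0$. A second application gives $r_{j+2}^*=0$. Since $j+2=j-1$ modulo $3$, this is a contradiction. □

**Corollary 3.6.** *Let $X$ satisfy (R), and fix admissible parameters with $\alpha_{n+1}=O(\alpha_n)$, for example $\alpha_n=1/(n+1)$, $\beta_n=0$, $\lambda=1/2$. The following are equivalent:*

(i) *the sequence (1.2) converges strongly for all $C$, $T$ and $x_0$;*

(ii) *for all $C$ and $T$, it converges weakly for at least one $x_0$;*

(iii) *$\dim X=2$ or $X$ is a Hilbert space.*

*If $X=L^p(\mu)$ with $1<p<\infty$, $p\ne2$ and $\dim X\ge6$, then (i) fails for every admissible choice of parameters.*

*Proof.* Theorems 3.2 and 3.3 give (iii)⇒(i), and (i)⇒(ii) is trivial. If (iii) fails, then $\sigma(X)>0$ by [10], and Theorem 3.4 shows that (ii) fails. The last assertion follows from Theorem 3.5, since such an $L^p(\mu)$ contains $\ell_p^6$ isometrically. □

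We do not know whether (R) or the condition $\alpha_{n+1}=O(\alpha_n)$ can be omitted from this equivalence.
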